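\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newcommand{\SUSM}{\mathit{SUSM}}

\begin{document}
\title{Clique Inequalities for Super-stable Matchings\\ in Non-bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G=(V,E)$ be a simple graph in which every vertex partially orders its incident edges. A matching $M$ is super-stable if each edge outside $M$ has an end that strictly prefers its edge in $M$. Hu and Garg \cite{HG} described the convex hull of the super-stable matchings when $G$ is bipartite, using one stability inequality per edge. We extend their theorem to a class of non-bipartite instances, using one inequality per clique. Suppose that every subgraph which is an odd cycle of length at least five, or the complement of one, has a chord that each of its ends prefers to some edge of the subgraph. Then our system describes the super-stable matching polytope and is totally dual integral, and a maximum weight super-stable matching, if one exists, can be found in polynomial time. The hypothesis is necessary and sufficient for the description to hold after every attachment of pendant $4$-cycles. The description holds for all preferences on a graph if and only if the graph has no odd cycle of length at least five. We also show that the system of Hu and Garg defines a half-integral polytope on every graph. When feasible, that system is integral if and only if it is box-totally dual integral, if and only if a certain subgraph is bipartite.
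\end{abstract}

\section{Introduction}
An \emph{instance} consists of a simple graph $G=(V,E)$, with $n$ vertices, $m$ edges and no isolated vertex, and a strict partial order $\succ_v$ on the set $\delta(v)$ of edges at each vertex $v$. If $f\succ_v e$, we say that $v$ \emph{prefers} $f$ to $e$. The preferences are \emph{strict} if all these orders are linear. They are \emph{lists with ties} if each $\delta(v)$ is divided into linearly ordered classes of equally good edges. A matching $M$ is \emph{super-stable} if every edge $e\notin M$ has an end $v$ whose edge in $M$ exists and is preferred by $v$ to $e$. For strict preferences this is ordinary stability. The \emph{super-stable matching polytope} $\SUSM(G)$ is the convex hull of the incidence vectors $\chi^M$ of these matchings. It may be empty.

Super-stability is due to Irving \cite{Irving}. Hu and Garg \cite{HG} proved that for bipartite $G$ the polytope $\SUSM(G)$ is the solution set of
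\begin{equation}\label{eq:edge}
\begin{aligned}
&x(\delta(v))\le 1 &&\forall v\in V,\\
&x_e+\sum_{f\succ_u e}x_f+\sum_{f\succ_v e}x_f\ge 1 &&\forall e=uv\in E,\\
&x_e\ge 0 &&\forall e\in E,
\end{aligned}
\end{equation}
where $x(X)=\sum_{e\in X}x_e$. We call \eqref{eq:edge} the \emph{edge system} and denote its solution set by $P(G)$. The equality $P(G)=\SUSM(G)$ already fails for a triangle with cyclic preferences. Weighted stable matching is NP-hard on general graphs \cite{Feder}, so a tractable description can be expected only under some hypothesis.

In this paper we replace bipartiteness by a much weaker hypothesis. We associate a valid inequality with every subgraph of $G$, such that single edges give the stability inequalities in \eqref{eq:edge}. Taking all complete subgraphs gives the \emph{clique system}. An \emph{obstruction} is a subgraph that is an odd cycle of length at least five, or the complement of one, and has no chord that each of its ends prefers to some edge of the subgraph. Our main result (Theorem~\ref{thm:main}) is that, for every instance without an obstruction, the clique system describes $\SUSM(G)$ and is totally dual integral (TDI). A bipartite graph has no obstruction and its clique system is \eqref{eq:edge}, so this contains the theorem of Hu and Garg. It also covers instances that need the inequalities of arbitrarily large cliques. To our knowledge the result is new even for strict preferences.

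We prove two converses. First, an instance has no obstruction if and only if the clique system is exact however pendant $4$-cycles are attached to it (Theorem~\ref{thm:converse}). The attachments matter: we do not claim that the system fails on every instance with an obstruction. Second, the clique system is exact for all preferences on a graph if and only if the graph has no odd cycle of length at least five (Theorem~\ref{thm:graphs}). For these graphs, edges, triangles and copies of $K_4$ give all the stability inequalities that are needed.

The proof represents super-stable matchings by vertex covers of a \emph{conflict graph} $\Gamma$. Each vertex of $G$ owns a set of nodes of $\Gamma$ with nested neighbourhoods. An odd hole or antihole of $\Gamma$ can contain at most one node from each set, and so it appears in $G$ as an obstruction. Without obstructions, $\Gamma$ is therefore perfect.

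We also determine when the edge system alone suffices (Theorem~\ref{thm:edge}). The polytope $P(G)$ is always half-integral. If it is nonempty, then it is integral exactly when a subgraph that we call the core is bipartite, and in that case \eqref{eq:edge} is box-TDI. For lists with ties this condition can be tested in $O(m)$ time.

\subsection{Related Works}
For strict preferences on bipartite graphs, the linear description is due to Vande Vate \cite{VV} and Rothblum \cite{Rothblum}. Kir\'aly and Pap \cite{KP} showed that it is TDI. Barbato and Lancini \cite{BL} showed that it is box-TDI, using the affine equivalence with an order polytope found by Aprile et al.\ \cite{ACF}.

For strict preferences on general graphs, Abeledo and Rothblum \cite{AR} proved that $P(G)$ is half-integral. Chen et al.\ \cite{CDHZ} proved that $P(G)$ is integral if and only if \eqref{eq:edge} is TDI, if and only if the instance has a bipartite representation. Theorem~\ref{thm:edge} extends these two results, and that of \cite{BL}, to partial orders on general graphs. Farczadi and Guri\v{c}anov\'a \cite{FG} treated instances that can be made bipartite by deleting edges without changing the stable matchings. The example in Section~\ref{sec:polytope} has no obstruction and admits no such reduction. Cheng and Rosenbaum \cite{CR} gave an algorithm for the weighted problem parameterised by a distance from the bipartite case.

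Teo and Sethuraman \cite{TS} added odd cycle inequalities to obtain a system, for complete graphs, that is feasible exactly when a stable matching exists. Kamiyama \cite{Kamiyama} extended this to super-stability with ties. These theorems concern feasibility, whereas ours concern the convex hull. The kernel systems studied in \cite{Kernels} also have clique constraints, but those are packing constraints on cliques of the line graph and differ from ours.

Several of our tools have earlier forms. Stable roommates matchings have been represented by independent sets \cite{GI} and by 2-SAT formulas \cite{Feder}, and Fleiner et al.\ \cite{FIM} extended the latter representation to super-stability under partial orders. Prefix sums along preference lists are central in \cite{TS}. Our pendant $4$-cycles follow Feder's reduction from vertex cover \cite{Feder}, and the bipartite double cover is used as by Dean and Munshi \cite{DM}. The new step is to translate the cliques, holes and antiholes of the representing graph into inequalities and subgraphs of the original instance.

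\section{Preliminaries}
This section collects the known results that we need and defines our inequalities.

Write a rational linear system as $g_1(x)\ge0,\dots,g_s(x)\ge0$, where the \emph{rows} $g_i$ are affine functions and an equation counts as two rows. An affine function is \emph{derivable} from the system if it is a combination of the rows with nonnegative integer coefficients. All our systems have bounded solution sets. Such a system is \emph{TDI} if it is infeasible, or if $c\cdot x-\mu$ is derivable for every integer vector $c$, where $\mu$ is the minimum of $c\cdot x$ over the solutions. It is \emph{box-TDI} if it is TDI and stays so when any rational bounds on the variables are added.

\begin{thm}[{\cite[Chapters 19 and 22]{Sch86}}]\label{thm:tdi}
A TDI system with integer data defines an integral polyhedron. A TDI system stays TDI when some of its inequalities are turned into equations. A system with a totally unimodular matrix is TDI for every rational right-hand side. A $\{0,\pm1\}$-matrix with at most one $1$ and at most one $-1$ in each row is totally unimodular.
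\end{thm}

\begin{thm}[\cite{CRST}]\label{thm:spgt}
A graph is perfect if and only if it has no induced subgraph isomorphic to the cycle $C_k$ or its complement $\overline{C_k}$ with $k\ge5$ odd.
\end{thm}

\begin{thm}[{\cite{Lovasz,Chvatal,GLS}; see \cite[Chapters 65 and 67]{Sch03}}]\label{thm:perfect}
For a perfect graph, the system consisting of $p_a\le1$ for every node $a$ and $p(S)\ge|S|-1$ for every nonempty set $S$ of pairwise adjacent nodes is TDI. A maximum weight independent set of a perfect graph can be found in polynomial time.
\end{thm}

This system is usually written in the variables $1-p_a$.

\begin{thm}[\cite{NT}]\label{thm:half}
For every graph, the polytope given by $0\le p\le1$ and $p_a+p_b\ge1$ for all edges $ab$ is half-integral.
\end{thm}

By a \emph{subgraph} of $G$ we mean a nonempty set $F\subseteq E$ together with the set $V(F)$ of its ends. It need not be induced. A \emph{clique} of $G$ is a complete subgraph in this sense. Let $\tau(F)$ be the minimum size of a vertex cover of $F$, and put
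\begin{align*}
U_F(v)&=\{f\in\delta(v): f\succ_v e\text{ for some }e\in F\cap\delta(v)\},\\
F^\circ&=\{e=uv\in F: e\notin U_F(u)\cup U_F(v)\},\\
L_F(x)&=x(F^\circ)+\sum_{v\in V(F)}x(U_F(v)).
\end{align*}
We write $L_e$ for $L_{\{e\}}$. The stability inequality in \eqref{eq:edge} is then $L_e(x)\ge1$. By definition, the integer points of $P(G)$ are the incidence vectors of the super-stable matchings.

\begin{lem}\label{lem:valid}
For every subgraph $F$, the inequality $L_F(x)\ge\tau(F)$ is valid for $\SUSM(G)$.
\end{lem}
\begin{proof}
Let $M$ be super-stable. Let $X$ consist of the vertices $v\in V(F)$ with $M\cap U_F(v)\neq\emptyset$, together with one end of each edge in $M\cap F^\circ$. Then $|X|\le L_F(\chi^M)$. The set $X$ covers $F\setminus M$ by super-stability, and it covers $M\cap F^\circ$ by construction. Any other edge of $F$ belongs to $M\cap U_F(v)$ for one of its ends $v$, so it is covered too. Hence $|X|\ge\tau(F)$.
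\end{proof}

A \emph{chord} of $F$ is an edge $uv\in E\setminus F$ with $u,v\in V(F)$. It is \emph{attractive} if it belongs to $U_F(u)\cap U_F(v)$. Thus an \emph{obstruction} is a subgraph that is isomorphic to $C_k$ or $\overline{C_k}$, with $k\ge5$ odd, and has no attractive chord.

\section{The Conflict Graph}\label{sec:conflict}
In this section we identify $P(G)$ with a face of a fractional vertex cover polytope. Throughout the section, $G$ is any instance with $P(G)\ne\emptyset$.

Let $E^+$ be the set of edges that are positive in some point of $P(G)$, and let $V^+$ be the set of their ends. By averaging, we can fix a point $\bar x\in P(G)$ whose support is $E^+$. The first lemma is a form of the self-duality argument in \cite{AR,HG,Kamiyama}.

\begin{lem}\label{lem:support}
For each $v$, the set $\delta(v)\cap E^+$ is linearly ordered by $\succ_v$. Every $x\in P(G)$ satisfies $x(\delta(v))=1$ for $v\in V^+$ and $L_e(x)=1$ for $e\in E^+$.
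\end{lem}
\begin{proof}
For $x\in P(G)$ we have
\begin{align*}
x(E)\le\sum_{e\in E}x_eL_e(x)
&=\sum_{v\in V}\Big(\frac12\sum_{e\in\delta(v)}x_e^2+\sum_{(f,e):\,f\succ_v e}x_fx_e\Big)\\
&\le\frac12\sum_{v\in V}x(\delta(v))^2\le\frac12\sum_{v\in V}x(\delta(v))=x(E).
\end{align*}
So all three inequalities are equations. Suppose that $x$ has support $E^+$. The first equation gives $L_e(x)=1$ on $E^+$. The second shows that any two edges of $E^+$ at a common vertex are comparable there. The third gives $x(\delta(v))=1$ on $V^+$. For a general $x\in P(G)$, apply this to $\bar x$ and $(x+\bar x)/2$ and use linearity.
\end{proof}

List $\delta(v)\cap E^+$ as $e_{v,1}\succ_v\dots\succ_v e_{v,d(v)}$, where $d(v)=0$ if $v\notin V^+$. For $0\le i\le d(v)$ put
\[
\pi_{v,i}(x)=x_{e_{v,1}}+\dots+x_{e_{v,i}}.
\]
For $e\in\delta(v)$, let $r_v(e)$ be the number of edges of $E^+$ that $v$ prefers to $e$. By transitivity these edges are $e_{v,1},\dots,e_{v,r_v(e)}$. If $e\in E^+$, then $e=e_{v,r_v(e)+1}$.

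A \emph{node} is a pair $(v,i)$ with $1\le i\le d(v)-1$, and $v$ is its \emph{owner}. Let $N$ be the set of nodes. Note that
\begin{equation}\label{eq:interior}
0<\pi_{v,i}(\bar x)<1\quad\Longleftrightarrow\quad (v,i)\in N.
\end{equation}
An edge $e=uv$ \emph{links} the nodes $(u,i)$ and $(v,j)$ if $i\ge r_u(e)$ and $j\ge r_v(e)$, with at least one of the two inequalities strict when $e\in E^+$. The \emph{conflict graph} $\Gamma$ has node set $N$, and two nodes are adjacent if an edge links them.

Let $e=uv\in E^+$, $r=r_u(e)$ and $s=r_v(e)$. On $P(G)$ the equation $L_e(x)=1$ can be written in two ways:
\begin{equation}\label{eq:tight}
\pi_{u,r+1}(x)+\pi_{v,s}(x)=1,\qquad \pi_{u,r}(x)+\pi_{v,s+1}(x)=1.
\end{equation}
By \eqref{eq:interior}, in each of these equations either both index pairs are nodes or neither is. If both are, then $e$ links them, and we call the resulting edge of $\Gamma$ \emph{tight}.

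\begin{lem}\label{lem:nested}
Nodes with the same owner are nonadjacent. If $(v,i),(v,j)\in N$ and $i<j$, then every neighbour of $(v,i)$ is a neighbour of $(v,j)$. Every node lies on exactly two tight edges.
\end{lem}
\begin{proof}
The first two statements follow directly from the definition of linking. The node $(v,i)$ occurs in one equation \eqref{eq:tight} for $e_{v,i}$, in one for $e_{v,i+1}$, and in no other. The two tight edges are distinct because $G$ is simple.
\end{proof}

The next lemma carries induced subgraphs of $\Gamma$ back to $G$.

\begin{lem}\label{lem:project}
Let $S\subseteq N$ be a nonempty set of nodes with distinct owners such that $\Gamma[S]$ has no isolated node. Let $F$ be the set of edges of $G$ that link two nodes of $S$. Then:
\begin{enumerate}
\item[(a)] $F$ is isomorphic to $\Gamma[S]$;
\item[(b)] $F$ has no attractive chord;
\item[(c)] for every $e\in E^+$, the coefficient of $x_e$ in $L_F$ is at most its coefficient in $\sum_{a\in S}\pi_a$.
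\end{enumerate}
\end{lem}
\begin{proof}
Since $G$ is simple, sending each node to its owner is an isomorphism, which proves (a). Write $S=\{(v,i_v):v\in V(F)\}$. Every $f\in F\cap\delta(v)$ satisfies $r_v(f)\le i_v$.

For (b), suppose that $e=uv$ is an attractive chord. Choose $f\in F$ with $e\succ_u f$. Transitivity gives $r_u(e)\le r_u(f)\le i_u$, and the first inequality is strict if $e\in E^+$. The same holds at $v$. So $e$ links $(u,i_u)$ and $(v,i_v)$, which contradicts $e\notin F$.

For (c), put $B_v=\{e_{v,1},\dots,e_{v,i_v}\}$, so that $U_F(v)\cap E^+\subseteq B_v$. The coefficient of $x_e$ in $\sum_{a\in S}\pi_a$ is the number of $v\in V(F)$ with $e\in B_v$. If $e\notin F^\circ$, its coefficient in $L_F$ is the number of $v\in V(F)$ with $e\in U_F(v)$, which is no larger. If $e\in F^\circ$, its coefficient in $L_F$ is $1$. In that case $e\in E^+$ links two nodes of $S$, so $i_v\ge r_v(e)+1$ at one end $v$, and $e\in B_v$.
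\end{proof}

Let $R(G)\subseteq\mathbb R^N$ be the solution set of
\begin{equation}\label{eq:R}
0\le p_a\le1\ \ (a\in N),\qquad p_a+p_b\ge1\ \ (ab\in E(\Gamma)),\qquad p_a+p_b=1\ \ (ab\text{ tight}).
\end{equation}
Put $\pi(x)=(\pi_a(x))_{a\in N}$. To define a map in the other direction, extend each $p\in\mathbb R^N$ by the constants $p_{v,0}=0$ for $v\in V$ and $p_{v,d(v)}=1$ for $v\in V^+$. For each $e\in E^+$ fix one end $v$ and put
\[
\sigma_e(p)=p_{v,r_v(e)+1}-p_{v,r_v(e)}.
\]
For $e\notin E^+$ put $\sigma_e(p)=0$.

\begin{thm}\label{thm:rep}
The maps $\pi:P(G)\to R(G)$ and $\sigma:R(G)\to P(G)$ are mutually inverse affine bijections. They identify the super-stable matchings of $G$ with the vertex covers of $\Gamma$ of size $|N|/2$, and $\Gamma$ has no smaller vertex cover.
\end{thm}
\begin{proof}
Let $x\in P(G)$. If $e$ links $a$ and $b$, then Lemma~\ref{lem:project}(c) gives $\pi_a(x)+\pi_b(x)\ge L_e(x)\ge1$. With \eqref{eq:tight} this shows that $\pi(x)\in R(G)$. Lemma~\ref{lem:support} gives $\sigma(\pi(x))=x$.

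Now let $p\in R(G)$ and $x=\sigma(p)$. Suppose that $(v,i)$ and $(v,i+1)$ are nodes, and let $b$ be joined to $(v,i)$ by a tight edge. By Lemma~\ref{lem:nested}, $p_{v,i+1}\ge1-p_b=p_{v,i}$. Hence
\begin{equation}\label{eq:mono}
0=p_{v,0}\le p_{v,1}\le\dots\le p_{v,d(v)}=1\qquad\forall v\in V^+,
\end{equation}
and $x\ge0$. The equations \eqref{eq:tight} hold with $p$ in place of $\pi(x)$. Indeed, those involving nodes are part of \eqref{eq:R}, and the others involve only constants and hold because they hold at $\bar x$. Subtracting the two equations for $e$ shows that $x_e$ does not depend on the end chosen for $e$. Therefore $\pi_{v,i}(x)=p_{v,i}$ for all $v$ and $i$. In particular, $x(\delta(v))\le1$ for all $v$, and $L_e(x)=1$ for $e\in E^+$.

Let $e=uv\notin E^+$, $a=(u,r_u(e))$ and $b=(v,r_v(e))$. Then $L_e(x)=p_a+p_b$. If $a$ and $b$ are both nodes, they are linked by $e$, so $L_e(x)\ge1$. Otherwise we may assume that $a$ is not a node, so that $p_a=\pi_a(\bar x)\in\{0,1\}$. If $p_a=1$, we are done. If $p_a=0$, then $L_e(\bar x)\ge1$ forces $\pi_b(\bar x)=1$, so $b$ is not a node and $p_b=1$. Thus $x\in P(G)$ and $\pi(x)=p$.

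Both maps preserve integrality. By Lemma~\ref{lem:nested} there are $|N|$ tight edges, and the sum of $p_a+p_b$ over them is $2p(N)$. So every vertex cover has size at least $|N|/2$, with equality exactly when its incidence vector lies in $R(G)$.
\end{proof}

\subsection{Integral Dual Solutions}
Total dual integrality depends on the rows of a system, so an affine bijection is not enough to transfer it. For affine functions $g$ and $h$, write $g\equiv h$ if $g-h$ is an integer combination of
\begin{equation}\label{eq:null}
x_e\ \ (e\notin E^+),\qquad 1-x(\delta(v))\ \ (v\in V^+),\qquad L_e(x)-1\ \ (e\in E^+).
\end{equation}

\begin{lem}\label{lem:transfer}
Let $\mathcal S$ be a rational system in $x$ that contains the edge system.
\begin{enumerate}
\item[(a)] If $g\equiv h$ and $h$ is derivable from $\mathcal S$, then so is $g$.
\item[(b)] For every row $h$ of \eqref{eq:R}, the function $h\circ\pi$ is derivable from $\mathcal S$.
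\item[(c)] Let $\mathcal T$ be a TDI system in $p$ that contains \eqref{eq:R}. Suppose that $\sigma$ maps solutions of $\mathcal T$ to solutions of $\mathcal S$, and that $h\circ\pi$ is derivable from $\mathcal S$ for every row $h$ of $\mathcal T$. Then $\sigma$ is a bijection between the two solution sets, and $\mathcal S$ is TDI.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $q$ be one of the functions \eqref{eq:null}. It is a row of the edge system and vanishes on the nonempty polytope $P(G)$. By linear programming duality, $-q$ is a nonnegative rational combination of the rows of the edge system. So $-tq$ is derivable for some positive integer $t$. Adding $(t-1)q$ shows that $-q$ is derivable. Hence every integer combination of the functions \eqref{eq:null} is derivable.

(b) The function $\pi_{v,i}$ is a sum of variables, and $1-\pi_{v,i}$ is $1-x(\delta(v))$ plus a sum of variables. If $e$ links $a$ and $b$, then Lemma~\ref{lem:project}(c) gives $\pi_a+\pi_b-1\equiv L_e-1+z$, where $z$ is a nonnegative integer combination of variables. If $ab$ is tight, then $\pi_a+\pi_b-1\equiv L_e-1\equiv0$. Now apply (a).

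(c) The assumption on the rows implies that $\pi$ maps solutions of $\mathcal S$ to solutions of $\mathcal T$. So the bijection follows from Theorem~\ref{thm:rep}. Suppose that the systems are feasible. Let $c$ be an integer vector, and let $\mu$ be the minimum of $c\cdot x$ subject to $\mathcal S$. The affine function $c\cdot\sigma(p)$ has integer coefficients, and its minimum subject to $\mathcal T$ is $\mu$. Therefore $c\cdot\sigma(p)-\mu$ is derivable from $\mathcal T$. Substituting $p=\pi(x)$ shows that $c\cdot\sigma(\pi(x))-\mu$ is derivable from $\mathcal S$. Since $\pi_{v,d(v)}\equiv1$ for $v\in V^+$, we have $\sigma_e(\pi(x))\equiv x_e$ for every $e$. By (a), $c\cdot x-\mu$ is derivable from $\mathcal S$.
\end{proof}

\section{The Super-stable Matching Polytope}\label{sec:polytope}
We now prove the main theorem, and then its two converses.

\begin{thm}\label{thm:main}
Let $G$ be an instance with partial order preferences that has no obstruction. Then the following \emph{clique system} describes $\SUSM(G)$ and is TDI:
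\begin{subequations}\label{eq:clique}
\begin{align}
&x(\delta(v))\le1, &&\forall v\in V,\\
&x(K^\circ)+\sum_{v\in V(K)}x(U_K(v))\ge|V(K)|-1, &&\forall\text{ cliques }K\text{ of }G,\label{eq:clique-b}\\
&x_e\ge0, &&\forall e\in E.
\end{align}
\end{subequations}
\end{thm}

\begin{proof}
Let $Q(G)$ be the solution set of \eqref{eq:clique}. A clique $K$ has $\tau(K)=|V(K)|-1$, and single edges are cliques. So Lemma~\ref{lem:valid} gives
\begin{equation}\label{eq:sandwich}
\SUSM(G)\subseteq Q(G)\subseteq P(G)
\end{equation}
for every instance. If $P(G)=\emptyset$, there is nothing more to prove. Otherwise the conflict graph is defined.

\begin{lem}\label{lem:perfect}
If $P(G)\neq\emptyset$ and $G$ has no obstruction, then $\Gamma$ is perfect.
\end{lem}
\begin{proof}
Suppose not. By Theorem~\ref{thm:spgt}, some set $S\subseteq N$ induces $C_k$ or $\overline{C_k}$ with $k\ge5$ odd. Neither graph has two nonadjacent nodes with nested neighbourhoods. In $C_k$ the neighbourhoods are distinct sets of size two. In $\overline{C_k}$, with nodes numbered modulo $k$, a nonadjacent pair has the form $i,i+1$. Of these two, $i+2$ is adjacent only to $i$, and $i-1$ is adjacent only to $i+1$.

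By Lemma~\ref{lem:nested}, the nodes of $S$ therefore have distinct owners. Parts (a) and (b) of Lemma~\ref{lem:project} now give an obstruction in $G$, a contradiction.
\end{proof}

Let $\mathcal T$ consist of \eqref{eq:R} and the inequalities $p(S)\ge|S|-1$ for all sets $S$ of at least three pairwise adjacent nodes. This is the system of Theorem~\ref{thm:perfect} for $\Gamma$, with the inequalities of the tight edges turned into equations. By Theorem~\ref{thm:tdi}, it is TDI and defines an integral polytope. Its integer solutions lie in $R(G)$, so $\sigma$ maps them to super-stable matchings. Hence $\sigma$ maps every solution of $\mathcal T$ into $\SUSM(G)\subseteq Q(G)$.

Let $S$ be a set of at least three pairwise adjacent nodes. Their owners are distinct. By Lemma~\ref{lem:project}, the edges linking them form a clique $K$ of $G$ with $|V(K)|=|S|$, and
\[
\sum_{a\in S}\pi_a-(|S|-1)\ \equiv\ L_K-(|V(K)|-1)+z,
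\]
where $z$ is a nonnegative integer combination of variables. By Lemma~\ref{lem:transfer}(a), the left-hand side is derivable from \eqref{eq:clique}. The other rows of $\mathcal T$ are covered by Lemma~\ref{lem:transfer}(b).

Lemma~\ref{lem:transfer}(c) now shows that \eqref{eq:clique} is TDI and that every point of $Q(G)$ is the image under $\sigma$ of a solution of $\mathcal T$. Thus $Q(G)=\SUSM(G)$.
\end{proof}

The hypothesis was used only in Lemma~\ref{lem:perfect}. So the theorem, and the corollary below, hold for every instance whose conflict graph is perfect.

\begin{cor}
Given an instance without an obstruction and rational edge weights $w$, one can in polynomial time find a maximum weight super-stable matching or decide that there is no super-stable matching.
\end{cor}
\begin{proof}
Use linear programming to test whether $P(G)=\emptyset$ and, if it is not, to find $E^+$. Build $\Gamma$ and write $w\cdot\sigma(p)=c_0+\sum_{a\in N}c_ap_a$. Give node $a$ the weight $W-c_a$, where $W=1+2\sum_{a\in N}|c_a|$. By Lemma~\ref{lem:perfect} and Theorem~\ref{thm:perfect} we can find a maximum weight independent set. Its complement $X$ is a minimum vertex cover, and it maximises $c(X)$ among such covers. By Theorem~\ref{thm:rep}, either $|X|=|N|/2$ and $\sigma(\chi^X)$ is optimal, or there is no super-stable matching.
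\end{proof}

\subsection{Pendant Extensions}
A \emph{pendant extension} of $G$ is obtained as follows. At each vertex $v$ of some subset of $V$, attach a $4$-cycle consisting of $v$ and three new vertices. Then choose any preferences that agree with the given ones on $E$.

\begin{thm}\label{thm:converse}
For an instance $G$ the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ has no obstruction.
\item[(ii)] The clique system of every pendant extension of $G$ is TDI.
\item[(iii)] The clique system of every pendant extension $G'$ of $G$ describes $\SUSM(G')$.
\end{enumerate}
If $G$ has strict preferences, it suffices to consider extensions with strict preferences.
\end{thm}
\begin{proof}
For odd $k\ge5$, both $C_k$ and $\overline{C_k}$ have a Hamilton cycle; in $\overline{C_k}$, join $i$ to $i+2$. So an obstruction of a pendant extension lies in $G$, and it is an obstruction of $G$. Hence (i) implies (ii) by Theorem~\ref{thm:main}. Also, (ii) implies (iii) by Theorem~\ref{thm:tdi} and \eqref{eq:sandwich}.

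Now let $F$ be an obstruction of $G$. We construct an extension that violates (iii). For $v\in V$ put $T_v=(F\cap\delta(v))\cup U_F(v)$. This set is upward closed under $\succ_v$, and it is empty if $v\notin V(F)$.

Attach to every $v\in V$ a $4$-cycle with consecutive edges $f_v^1,f_v^2,f_v^3,f_v^4$, where $f_v^1$ and $f_v^4$ meet at $v$. For $i=1,2,3$, the new vertex on $f_v^i$ and $f_v^{i+1}$ prefers $f_v^{i+1}$. The vertex $v$ prefers $f_v^1$ to all its other edges, and prefers $f_v^4$ to precisely its old edges outside $T_v$. As $T_v$ is upward closed, this is a partial order. If the old order at $v$ is linear, we also let $v$ prefer every edge of $T_v$ to $f_v^4$, which makes the new order linear. Call the resulting instance $G'$.

For $t\in[0,1]^V$, let $x^t$ be $0$ on $E$, $1-t_v$ on $f_v^1$ and $f_v^3$, and $t_v$ on $f_v^2$ and $f_v^4$. This vector satisfies the degree and nonnegativity constraints. A clique of $G'$ is either a single new edge or a clique of $G$. The inequality of $f_v^i$ holds, because its left-hand side includes the values of $f_v^i$ and $f_v^{i+1}$ (indices modulo $4$), which sum to $1$.

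Let $H$ be a subgraph of $G$ and $v\in V(H)$. In $G'$ we always have $f_v^1\in U_H(v)$, and $f_v^4\notin U_H(v)$ exactly when $H\cap\delta(v)\subseteq T_v$. Therefore
\begin{equation}\label{eq:gadget}
L_H(x^t)=|V(H)|-t(Z_H),\qquad\text{where } Z_H=\{v\in V(H):H\cap\delta(v)\subseteq T_v\}.
\end{equation}

Let $k=|V(F)|$, and let $\alpha$ and $\omega$ be the independence and clique numbers of $F$. Then $\alpha\omega=k-1$. Set $t_v=1/\omega$ for all $v$. Let $K$ be a clique of $G$. We have $Z_K\subseteq V(F)$. If $u,v\in Z_K$ are distinct, then $uv\in T_u\cap T_v$, and so $uv\in F$ because $F$ has no attractive chord. Hence $|Z_K|\le\omega$, and \eqref{eq:gadget} gives $L_K(x^t)\ge|V(K)|-1$. So $x^t$ satisfies the clique system of $G'$. On the other hand $Z_F=V(F)$, so
\[
L_F(x^t)=k-k/\omega<k-\alpha=\tau(F).
\]
By Lemma~\ref{lem:valid}, $x^t\notin\SUSM(G')$.
\end{proof}

\begin{example*}
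Cliques of every size are needed in Theorem~\ref{thm:main}, even for strict preferences. Take the complete graph $K_k$, $k\ge3$, and let all vertices rank their neighbours by one common linear order. In a subgraph $F$ isomorphic to $C_\ell$ or $\overline{C_\ell}$ with $\ell\ge5$, the lowest ranked vertex has two neighbours that are nonadjacent in $F$. The edge between them is an attractive chord, so there is no obstruction.

Attach $4$-cycles as in the last proof, but with $T_v=\delta(v)$. The extension still has no obstruction. By \eqref{eq:gadget}, the point $x^t$ with all $t_v=1/(k-1)$ violates the inequality of the whole clique $K_k$, and it satisfies every other row of \eqref{eq:clique}.

Moreover, no proper subgraph of this instance has the same stable matchings. For $t\in\{0,1\}^V$, the matching $x^t$ is stable exactly when $t(V)\le1$. So every new edge lies in a stable matching and must be kept. If an old edge $uv$ is deleted, then $x^t$ with $t=\chi^{\{u,v\}}$ becomes stable.
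\end{example*}

\subsection{Graphs without Long Odd Cycles}
Next we ask for a condition on the graph alone. The answer is the class of line-perfect graphs of Trotter \cite{Trotter}.

\begin{thm}\label{thm:graphs}
If a graph $G$ has no odd cycle of length at least five, then for all partial order preferences its clique system is TDI, describes $\SUSM(G)$, and involves only cliques with at most four vertices. Every other graph has strict preferences for which the clique system does not describe $\SUSM(G)$.
\end{thm}
\begin{proof}
Every obstruction contains an odd cycle of length at least five, and so does $K_5$. The first statement thus follows from Theorem~\ref{thm:main}.

For the second, let $C$ be a cycle $v_1\dots v_k$ with $k\ge5$ odd, and let $H=G-V(C)$. Let $v_i$ rank $v_iv_{i+1}$ first, $v_iv_{i-1}$ second, and its other edges afterwards. Fix a linear order of $E(H)$. Each vertex of $H$ ranks its edges to $V(C)$ first, and then its edges in $H$ in this fixed order. Choosing edges greedily from best to worst gives a stable matching $M$ of $H$. Put $x=\frac12\chi^C+\chi^M$. Then $L_C(x)=k/2<\tau(C)$, so $x\notin\SUSM(G)$.

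The degree and nonnegativity constraints hold, so it remains to check \eqref{eq:clique-b} for a clique $K$. A vertex $v_i$ that lies on an edge of $K\setminus C$ has $x(U_K(v_i))=1$.

\emph{Case 1: some $v_i\in V(K)$ lies on no edge of $K\setminus C$.} Then $K$ is an edge of $C$ or the triangle $v_{i-1}v_iv_{i+1}$. For an edge of $C$ we have $L_K(x)=1$. For the triangle, $v_{i-1}v_{i+1}\notin C$ because $k\ge5$. Each end of this edge contributes $1$, so $L_K(x)\ge2$.

\emph{Case 2: every vertex of $V(K)\cap V(C)$ lies on an edge of $K\setminus C$.} Each of these vertices contributes $1$ to $L_K(x)$. This suffices if at most one vertex of $K$ lies in $H$. Otherwise $J=K\cap E(H)$ is a clique of $H$. We have $U_J(v)\subseteq U_K(v)$ for $v\in V(J)$. Also $J^\circ\subseteq K^\circ$, since no vertex of $H$ prefers an edge of $H$ to an edge leading to $V(C)$. So the remaining terms of $L_K(x)$ sum to at least $L_J(\chi^M)$, which is at least $|V(J)|-1$ by Lemma~\ref{lem:valid} applied to $H$. In total, $L_K(x)\ge|V(K)|-1$.
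\end{proof}

\section{The Edge System}
In this section we characterise the instances for which the system \eqref{eq:edge} of Hu and Garg needs no further inequalities. When $P(G)\ne\emptyset$, the \emph{core} of $G$ is the graph on $V$ formed by the edges that link at least one pair of nodes. Equivalently, $uv$ is in the core if $d(u),d(v)\ge2$ and $uv$ links $(u,d(u)-1)$ and $(v,d(v)-1)$.

\begin{thm}\label{thm:edge}
Let $G$ be an instance with partial order preferences and $P(G)\neq\emptyset$. Then $P(G)$ is half-integral, and the following are equivalent.
\begin{enumerate}
\item[(i)] The core of $G$ is bipartite.
\item[(ii)] The edge system is box-TDI.
\item[(iii)] The edge system is TDI.
\item[(iv)] $P(G)=\SUSM(G)$.
\end{enumerate}
\end{thm}
\begin{proof}
The polytope $R(G)$ is a face of the polytope of Theorem~\ref{thm:half} for $\Gamma$, and $\sigma$ has integer coefficients. So $P(G)$ is half-integral by Theorem~\ref{thm:rep}.

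Assume (i). Let $\mathcal S$ be the edge system together with any rational bounds on the variables $x_e$. Let $\mathcal T$ be \eqref{eq:R} together with the same bounds on the functions $\sigma_e(p)$. In the matrix of $\mathcal T$, negate the columns of all nodes owned by one colour class of the core. The owners of adjacent nodes lie in different classes. Each $\sigma_e$ involves at most two nodes, and if it involves two, they have the same owner and opposite signs. So every row now has at most one $1$ and at most one $-1$, and $\mathcal T$ is TDI by Theorem~\ref{thm:tdi}. Since $\sigma_e(\pi(x))\equiv x_e$, parts (a) and (b) of Lemma~\ref{lem:transfer} show that part (c) applies. Hence $\mathcal S$ is TDI, which proves (ii).

By definition (ii) implies (iii), and (iii) implies (iv) by Theorem~\ref{thm:tdi}.

Finally, suppose that the core has a cycle of odd length $k$. The nodes $(v,d(v)-1)$, for $v$ on this cycle, form a cycle of length $k$ in $\Gamma$. Every vertex cover contains more than $k/2$ of them. So the vector with all entries $\frac12$, which lies in $R(G)$, is not a convex combination of integer points of $R(G)$. By Theorem~\ref{thm:rep}, (iv) fails.
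\end{proof}

\subsection{Running Time}
For lists with ties, the condition above can be tested with the help of the following result of Fleiner, Irving and Manlove.

\begin{thm}[\cite{FIM}]\label{thm:pairs}
In a bipartite instance given by lists with ties, the set of all edges that belong to some super-stable matching can be found in $O(m)$ time.
\end{thm}

\begin{cor}\label{cor:time}
For any instance given by lists with ties, one can decide in $O(m)$ time whether $P(G)=\SUSM(G)$. If $P(G)\neq\emptyset$, then $E^+$ and all the numbers $r_v(e)$ can be found within the same bound.
\end{cor}
\begin{proof}
Let $\tilde G$ have two vertices $v',v''$ for each $v\in V$ and two edges $u'v'',v'u''$ for each $uv\in E$, with the preferences inherited from $G$. Copying the value of each edge to its two copies maps $P(G)$ into $P(\tilde G)$. Averaging over the two copies maps $P(\tilde G)$ into $P(G)$. As $\tilde G$ is bipartite, $P(\tilde G)=\SUSM(\tilde G)$. So an edge is positive in some point of $P(G)$ exactly when one of its copies lies in a super-stable matching of $\tilde G$. Theorem~\ref{thm:pairs} finds these edges.

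We may assume $E\neq\emptyset$, so that $0\notin P(G)$. If no edge is found, then $P(G)$ and $\SUSM(G)$ are both empty. Otherwise one scan of each list gives the numbers $d(v)$ and $r_v(e)$, and hence the core. By Theorem~\ref{thm:edge}, it remains to test whether the core is bipartite.
\end{proof}

\subsection{Rotation Poset}
In a bipartite instance, the super-stable matchings form a distributive lattice under the preferences of one side $A$. The rotation poset is the poset, unique up to isomorphism, whose closed subsets represent this lattice \cite{GI,HG}. Hu and Garg construct it in $O(mn)$ time. The conflict graph gives a linear bound, which we regard as implicit in the 2-SAT reduction of \cite{FIM}.

\begin{cor}
Let $G$ be a bipartite instance, given by lists with ties, that has a super-stable matching. An acyclic digraph whose reachability order is the rotation poset can be built in $O(m)$ time.
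\end{cor}
\begin{proof}
Consider the following $O(m)$ constraints: the inequalities \eqref{eq:mono}, the equations of the tight edges, and $p_a+p_b\ge1$ for each $e=uv\notin E^+$ such that $a=(u,r_u(e))$ and $b=(v,r_v(e))$ are both nodes. They are valid for $R(G)$. They are also all that the proof of Theorem~\ref{thm:rep} uses to show $\sigma(p)\in P(G)$ and $\pi(\sigma(p))=p$, so they define $R(G)$. By Corollary~\ref{cor:time} we can list them in $O(m)$ time.

Put $y_a=1-p_a$ if the owner of $a$ is in $A$, and $y_a=p_a$ otherwise. Apart from the bounds $0\le y\le1$, each constraint becomes one or two inequalities of the form $y_a\le y_b$. Draw an arc from $b$ to $a$ for each of these. The super-stable matchings then correspond to the node sets that are closed under predecessors.

If $v\in A$ is matched by $e_{v,j}$, then $y_{v,i}=1$ exactly for $i<j$. Each node owned by the other side has the same value as a node owned by $A$, through a tight edge. So inclusion of closed sets is the lattice order, with larger sets worse for $A$. Contracting the strongly connected components, in $O(m)$ time, gives the required digraph.
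\end{proof}

\end{document}
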